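# Terminal Rules of Every Order for Diffusion and Flow-Matching Samplers on Piecewise-Smooth Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion or flow-matching sampler integrates down to a noise level $a$ and then reaches the data through a terminal rule. Extrapolation can raise the order of this rule on closed manifolds, but a boundary lowers the $W_2$ order of the standard rule to $3/2$. We show that no explicit Runge–Kutta or extrapolation rule with fixed coefficients repairs this loss, and that a nonlinear rule removes it entirely. The data may be any finite mixture of smooth pieces, with boundaries, corners, different dimensions, tangential intersections, and vanishing densities. For every $p$, a number of denoiser evaluations independent of $a$, none below level $a$, gives error $O(a^p)$ at every terminal floor. The rule tolerates a polynomially small $L^2$ error in the denoiser. For manifolds with corners, with $C^s$ density and $C^\beta$ faces, we identify the optimal order as $\min\{s+1,\beta+1/2\}$. When $\beta\ge s+1/2$ and the dimension is at least three, the rule turns the empirical denoiser into a minimax-optimal generative model on unknown manifolds with corners, up to logarithms.

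## 1 Introduction

A denoiser learned from finitely many samples, or from noisy samples, is reliable only above some noise level $a$. The sampler must cover the remaining distance to the data without consulting it at much lower levels. We ask how accurately this can be done.

Zhang (2026) isolated this terminal rule as a part of the sampler that controls asymptotic preservation (AP) and uniform accuracy (UA). That paper proves that the usual final denoising step has error $\Theta(a^2)$ on smooth closed manifolds. It builds third- and fourth-order maps, FE3 and FE4, under smoothness hypotheses on the probability-flow trajectories. It also finds that the usual step has error of order $a^{3/2}$ for the uniform law on an interval.

The last example is closer to practice than the first. Bounded coordinates create faces and corners, clipping places mass on them, and different classes may occupy intersecting sets of different dimensions. Near such features the noised law has a layer of width $a$, in which trajectories are not uniformly smooth.

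We prove that the exponent $3/2$ is a barrier for all linear rules with fixed coefficients, including FE3 and FE4. We then prove that it is not a barrier for the problem. Our rule fits a law to finitely many denoiser values and samples from the posterior of that law. It reaches any prescribed order on piecewise-smooth data, with no assumption of reach, transversality, or a density lower bound.

The proof must exclude two admissible laws that agree at the queries but differ below the noise level. Taylor approximation followed by a Łojasiewicz inequality does not suffice, because the exponent in that inequality may deteriorate with the Taylor degree. We show that finitely many Gaussian moments control all smooth test functions with no loss of exponent. An induction on dimension then shows that a piecewise-smooth signed measure cannot be concentrated at high frequencies.

Higher-order denoisers for smooth densities appear in Beyler and Bach (2025) and Liang (2025). Brosse and Dalalyan (2026) derive two-term expansions of the noised density near corners. Wasserstein estimation on unknown manifolds without boundary is studied by Divol (2022), by Azangulov et al. (2024) for diffusion models, and by Lyu et al. (2025) for the empirical denoiser. Aamari et al. (2023) estimate manifolds with boundary as sets. To our knowledge, no terminal rule with a bounded number of evaluations at levels at least $a$ was known to exceed order $3/2$ in the presence of an unknown boundary.

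Our methods have antecedents in reconstruction from moments. Batenkov and Yomdin (2012) recover univariate piecewise-smooth functions, Lasserre and Putinar (2015) recover algebraic domains, and Cohen et al. (2025) fit local interface models. Our division step extends the interpolation argument that Wu and Yang (2020) use for unseparated atoms. Bounding infinitely many coefficients by finitely many follows Françoise and Yomdin (1997), and our use of resolution of singularities resembles that of Watanabe (2009).

**Contributions.** (i) We prove the $3/2$ barrier for linear terminal rules. (ii) We construct rules of every order for piecewise-smooth data, which is our main result. (iii) We determine the optimal order on manifolds with corners of finite smoothness, and deduce the minimax statistical rate up to logarithms.

## 2 Preliminaries: one denoiser, two classes of data

**Noised laws and posteriors.** For a law $\nu$ on $\mathbb R^d$, write $\nu_\sigma$ for $\nu*\mathcal N(0,\sigma^2I)$ and for its density. Its denoiser is
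$$D_\nu(y,\sigma)=\mathbb E[X\mid X+\sigma Z=y]=y+\sigma^2\nabla\log\nu_\sigma(y),$$
where $X\sim\nu$ and $Z$ is an independent standard Gaussian. We write $\nu^x$ for the law of $X$ given $X+aZ=x$. The data law is $\mu$, and its probability-flow velocity is $\eta(y,\sigma)=(y-D_\mu(y,\sigma))/\sigma$. Gaussian-interpolant flow matching reduces to these coordinates by scaling (Zhang, 2026, Section 2).

**Definition 1 (Piecewise-smooth data).** Fix $N$ and a sequence $L=(L_0,L_1,\dots)$. The class $\mathcal S(N,L)$ consists of the probability laws
$$\mu=\sum_{i=1}^N(F_i)_\#\big(f_i\,\mathbf 1_{[0,1]^{k_i}}\,du\big),\qquad 0\le k_i\le d.$$
The maps $F_i:\mathbb R^{k_i}\to\mathbb R^d$ and functions $f_i$ are smooth, with derivatives of order $j$ bounded by $L_j$. On the cube, $f_i\ge0$ and $|F_i(u)-F_i(u')|\ge|u-u'|/L_0$. A piece with $k_i=0$ is an atom.

The relative position of the pieces is unrestricted. By partitions of unity, every finite mixture of smooth densities on compact immersed manifolds with corners lies in some $\mathcal S(N,L)$.

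For finite smoothness, $C^t$ denotes the Hölder class with $\lceil t\rceil-1$ derivatives.

**Definition 2 (Manifolds with corners).** Fix $1\le k\le d$, $s>0$, $1<\beta\le s+1$, and $L\ge1$. A law $\mu$ belongs to $\mathcal M(k,s,\beta,L)$ if its support $M\subset B(0,L)$ is connected and, for each $z\in M$, it agrees on $B(z,1/L)$ with the image of
$$f(u)\,\mathbf 1\{|u|<1/L,\ h_1(u)\ge0,\dots,h_c(u)\ge0\}\,du$$
under $u\mapsto z+Uu+g(u)$. Here:

- $U:\mathbb R^k\to\mathbb R^d$ is a linear isometry, $g$ is orthogonal to its range, $g(0)=0$, and $\nabla g(0)=0$;
- $0\le c\le k$, $h(0)\ge0$, $\nabla h\,\nabla h^\top\succeq L^{-2}I$, and $f\ge1/L$;
- $\|g\|_{C^{s+1}}$, $\|h\|_{C^\beta}$, and $\|f\|_{C^s}$ are at most $L$.

The boundary $\partial M$ is the set where some $h_i$ vanishes. Straightening $h$ covers $M$ by boundedly many overlapping bi-Lipschitz images of convex sets. Three standard facts follow, uniformly over the class. Balls centered on $M$ of radius $t\le1$ have mass $\asymp t^k$. The $t$-neighborhood of $\partial M$ has mass $O(t)$. For $k\ge3$,
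$$\Big\|\psi-\int\psi\,d\mu\Big\|_{L^{2k/(k-2)}(\mu)}\lesssim\|\nabla\psi\|_{L^2(\mu)}.\tag{1}$$

## 3 Terminal order and the linear barrier

A terminal rule receives $x\sim\mu_a$ and may evaluate an approximate denoiser $\widetilde D$, whose accuracy is
$$\delta=\sup_{a\le\sigma\le1}\|\widetilde D(\cdot,\sigma)-D_\mu(\cdot,\sigma)\|_{L^2(\mu_\sigma)}.$$
For a requested floor $\varepsilon$, it returns a sample with law $q_\varepsilon$.

**Definition 3 (Terminal order).** The rule has order $p$ if
$$\operatorname{Err}(a):=\sup_{0\le\varepsilon\le a}W_2(q_\varepsilon,\mu_\varepsilon)=O(a^p).$$

We call a zero-floor rule *linear* if it has the form
$$y_j=x+a\sum_{l<j}c_{jl}\,\eta(y_l,\rho_la),\qquad T_a(x)=x+a\sum_{j=1}^Kc_j\,\eta(y_j,\rho_ja),\tag{2}$$
with $K$, the coefficients, and the nodes $\rho_j>0$ independent of $a$. This includes the final denoising step, FE3, FE4, any fixed number of explicit Runge–Kutta steps, and their extrapolations.

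**Theorem 1 (Linear barrier).** *Let $\mu$ be the product of the uniform law on $[0,1]$ with any compactly supported law on $\mathbb R^{d-1}$. Every linear rule satisfies*
$$\liminf_{a\to0}a^{-3/2}\,W_2\big((T_a)_\#\mu_a,\mu\big)>0.$$

Thus the barrier holds on an interval, a cube, and a cylinder, even with the exact denoiser. The proof is in Appendix D.

## 4 Model-fitted terminal rules

**The data select the local model.** The fitted map of Zhang (2026) is exact for one model, the normal mode. We let the denoiser values select the model.

Fix a class $\mathcal P$ of laws supported in a common ball, a finite set of levels $\mathcal B\subset[2a,1]$, a finite stencil $V$ in the unit ball, and $\kappa>0$. Given $x$, the *model-fitted rule* has three steps.

1. Draw $\zeta$ uniformly from the unit ball. Evaluate $\widetilde D(x+b(\zeta+v),b)$ for all $b\in\mathcal B$ and $v\in V$.
2. Among the laws $\nu\in\mathcal P$ with $\nu_a(x)>a^\kappa$, choose one that minimizes, to within $e^{-1/a}$, the largest value of $|D_\nu-\widetilde D|$ at these queries.
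3. Draw $\widetilde X\sim\nu^x$ and return $\widetilde X+\varepsilon Z'$, with $Z'$ an independent standard Gaussian.

If there is no candidate, set $\widetilde X=0$. For measurability, take the first adequate member of a fixed weakly dense sequence in $\mathcal P$. The $K=|\mathcal B||V|$ evaluations can be made in parallel.

**Theorem 2 (Every order on piecewise-smooth data).** *Fix $d,N,L$, an order $p>0$, and $\theta_*\in(0,1)$. There are $K,q,C,a_0$ with the following property. For each $a\le a_0$, a model-fitted rule with $K$ evaluations, all at levels in $[a,a^{\theta_*}]$, satisfies*
$$\operatorname{Err}(a)\le Ca^p$$
*for every $\mu\in\mathcal S(N,L)$ and every $\widetilde D$ with $\delta\le a^q$.*

No regularity of $\widetilde D$ is required. One consequence does not refer to a sampler.

**Corollary 1 (Stable recovery below the noise level).** *For every $p$ there are $q,C$ such that, for $a\le1$ and $\mu,\nu\in\mathcal S(N,L)$,*
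$$\operatorname{TV}(\mu_a,\nu_a)\le a^q\quad\Longrightarrow\quad W_2(\mu,\nu)\le Ca^p.$$

Both statements are proved in Appendix B.

**Finite smoothness.** On a single manifold with corners, the dependence on $\delta$ is linear and the exponent is explicit.

**Theorem 3 (Optimal order on manifolds with corners).** *Let $p_*=\min\{s+1,\beta+1/2\}$.*

*(i) There are $K,C,a_0$ such that, for each $a\le a_0$, a model-fitted rule with $K$ evaluations at levels in $[a,a\log^C(1/a)]$ satisfies*
$$\operatorname{Err}(a)\le\log^C(1/a)\,\big(a^{p_*}+\delta\big)$$
*for every $\mu\in\mathcal M(k,s,\beta,L)$ and every $\widetilde D$.*

*(ii) Let $k\ge2$, let $L$ be sufficiently large, and fix $p>p_*$ and $q>0$. For all small $a$, every terminal rule that queries only levels in $[a,1]$ has $\operatorname{Err}(a)\ge a^p$ for some $\mu\in\mathcal M(k,s,\beta,L)$ and some $\widetilde D$ with $\delta\le a^q$. The rule may be randomized and may make any number of adaptive queries.*

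The proof is in Appendix C. As $\beta\downarrow1$, the boundary exponent tends to $3/2$. Linear rules therefore do no better on a flat boundary than the best rule does on a barely differentiable one.

**Completing a base solver.** The variable $\widetilde X$ is bounded, and Step 3 makes sense for every floor. Replacing $\mu_a$ by a base solver's output $q^{\rm base}_{h,a}$ therefore adds at most $C\operatorname{TV}(q^{\rm base}_{h,a},\mu_a)^{1/2}$ to the error at all floors.

Suppose that a stable base solver has total variation error $O(h^{2r})$ at $a=h^{r/p}$. Under Theorem 2, the composite sampler is then AP and UA of order $r$. Since $p$ is arbitrary, the switching scale may be an arbitrarily small power of the target error.

## 5 Classification of terminal rules

Table 1 collects the results.

| Data | Rule | Terminal order | Reference |
|---|---|---|---|
| Smooth closed manifold | Standard fitted map | $2$ | Zhang (2026) |
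| Interval, cube, cylinder | Any linear rule | At most $3/2$ | Theorem 1 |
| $\mathcal M(k,s,\beta,L)$ | Model-fitted | $p_*$, up to logarithms | Theorem 3(i) |
| $\mathcal M(k,s,\beta,L)$, $k\ge2$ | Any rule using levels in $[a,1]$ and tolerating $\delta=a^q$ | At most $p_*$ | Theorem 3(ii) |
| $\mathcal S(N,L)$ | Model-fitted | Any prescribed $p$ | Theorem 2 |

*Table 1: Terminal orders in $W_2$.*

### 5.1 Transfer to the empirical denoiser

Let $\widehat\mu$ be the empirical law of $n$ independent samples from $\mu$. Its denoiser minimizes the training loss, and exact integration to zero noise returns only training points. Stopping at $a$ gives the law $\widehat\mu_a$.

**Corollary 2 (Minimax rate with unknown corners).** *Let $k\ge3$, $\beta\ge s+1/2$, and $a=n^{-1/(2s+k)}$. Run the rule of Theorem 3(i) with $x\sim\widehat\mu_a$ and $\widetilde D=D_{\widehat\mu}$. For large $n$, uniformly over $\mu\in\mathcal M(k,s,\beta,L)$,*
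$$\mathbb E\sup_\varepsilon W_2(q_\varepsilon,\mu_\varepsilon)\le(\log n)^C\,n^{-\frac{s+1}{2s+k}}.$$

The exponent is optimal. Even for $C^s$ densities bounded below on a known cube, every estimator has worst-case expected $W_2$ error at least $cn^{-(s+1)/(2s+k)}$ (Niles-Weed and Berthet, 2022). The corollary is proved in Appendix E.

## 6 Conclusion

A boundary limits every linear terminal rule to order $3/2$. The information needed to do better is still present in finitely many denoiser values above the switching scale. On piecewise-smooth data these values determine the posterior to any order. On manifolds with corners, the attainable order is set by the smoothness of the density and the faces.

The results count denoiser evaluations and do not provide an efficient algorithm for the fit. The rules use the class parameters. Their constants, including $K$ and $q$, come from compactness and depend on the ambient dimension. Effective constants and a practical fitting procedure remain open.

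## A Proofs for the fitted completion

Put $\ell=\log(1/a)$. A quantity is *negligible* if it is $O(a^q)$ for every $q$. Constants may depend on $d$ and the class. For two laws, let $e(\mu,\nu)$ be the largest value of $|D_\mu-D_\nu|$ at the queries. Let $\mathcal E$ be the largest value of $|\widetilde D-D_\mu|$ there.

**Lemma 1.** *Let $\mu\in\mathcal P$ and $x\sim\mu_a$.*

*(i) If $\nu_a(x)>a^\kappa$, then $\nu(B(x,a\ell))\gtrsim a^{\kappa+d}$, and $\nu^x$ has negligible mass outside this ball.*

*(ii) The event $\mathcal G=\{\mu_a(x)>a^\kappa\}$ has probability $1-O(a^\kappa)$. On it, the fitted law satisfies $e(\mu,\nu)\le2\mathcal E+e^{-1/a}$.*

*(iii) $\mathbb E\,\mathcal E^2\lesssim K\delta^2$.*

*(iv) $\operatorname{Err}(a)^2\lesssim a^\kappa+\mathbb E[W_2^2(\mu^x,\nu^x);\mathcal G]$.*

*Proof.* (i) The integral $\int e^{-|x-z|^2/2a^2}d\nu(z)$ exceeds $a^{\kappa+d}$. The complement of the ball contributes at most $e^{-\ell^2/2}$.

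(ii) Integrate the bound $\mu_a\le a^\kappa$ over a fixed ball outside which $\mu_a$ has negligible mass. On $\mathcal G$, the law $\mu$ is a candidate with misfit $\mathcal E$.

(iii) Given $x$, a query at level $b$ has density $O(b^{-d})$ on $B(x,2b)$. This is at most a constant times the density of $\mathcal N(x,(b^2-a^2)I)$. Its unconditional law is therefore at most $C\mu_b$.

(iv) A draw from $\mu^x$ has unconditional law $\mu$. Couple it optimally with $\widetilde X$ and add the same $\varepsilon Z'$ to both. Off $\mathcal G$, use boundedness. ∎

**Lemma 2.** *For laws supported in a fixed ball and $2a\le b\le1$,*
$$\|D_\mu(\cdot,b)-D_\nu(\cdot,b)\|_{L^2(\mu_b)}^2\lesssim\operatorname{TV}(\mu_a,\nu_a)^{1/2}.$$

*Proof.* Tweedie's formula gives
$$\mu_b(D_\mu-D_\nu)=b^2\nabla(\mu_b-\nu_b)+(\mu_b-\nu_b)(y-D_\nu).$$
The first term has $L^1$ norm $O(\operatorname{TV})$ by Young's inequality. The second has $L^1$ norm $O(\operatorname{TV}^{1/2})$ by Cauchy–Schwarz. Finally, $D_\mu-D_\nu$ is bounded. ∎

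We also use the following inequality of Peyre (2018) for probability laws:
$$W_2(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}:=2\sup\Big\{\int\psi\,d(\nu-\mu):\int|\nabla\psi|^2d\mu\le1\Big\}.\tag{3}$$

## B Proofs for piecewise-smooth data

### B.1 Reduction to local determination

Split $(\theta_*,1)$ into $2N(d+1)+1$ equal open intervals. Let $\mathcal B$ consist of the levels $a^\theta$ with $\theta$ a midpoint, and let $V=a^m\{0,\dots,m\}^d$.

**Proposition 1.** *For all $p,\kappa$ there is $m$ such that the following holds for $a\le1/m$ and $|\zeta|\le1$. If $\mu,\nu\in\mathcal S(N,L)$ satisfy $\mu_a(x),\nu_a(x)>a^\kappa$ and $e(\mu,\nu)\le a^{m^2}$, then $W_2(\mu^x,\nu^x)\le a^p$.*

*Proof of Theorem 2 and Corollary 1.* Take $\kappa=2p$ and $q=m^2+1+p$. By Lemma 1(iii), $\mathbb P(\mathcal E>a^{m^2+1})\lesssim a^{2p}$. Proposition 1 and Lemma 1(ii),(iv) give the theorem.

For the corollary, run this rule with $\widetilde D=D_\nu$ on the inputs $\mu_a$ and $\nu_a$. After increasing $q$, Lemma 2 shows that the theorem applies to both. The outputs $\widetilde X$ are within $Ca^p$ of $\mu$ and $\nu$ in $W_2$. They are bounded and within $a^q$ of each other in total variation. The range $a>a_0$ is absorbed in $C$. ∎

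### B.2 Finitely many moments control smooth tests

Put $\Psi_\alpha(z)=z^\alpha e^{-|z|^2/2}$. These functions span a dense subspace of the Schwartz space.

**Lemma 3.** *Let $T_\lambda$ be tempered distributions depending smoothly on $\lambda$ in an open subset of a Euclidean space, with each $\lambda$-derivative locally bounded by a Schwartz seminorm. Suppose that every $T_\lambda\Psi_\alpha$ is real analytic in $\lambda$. On any compact parameter set there are $m'$ and a Schwartz seminorm $\|\cdot\|$ such that*
$$|T_\lambda\Psi|\le\|\Psi\|\max_{|\alpha|\le m'}|T_\lambda\Psi_\alpha|.$$

*Proof.* It suffices to work near one point $\lambda_0$. The ring of analytic germs is Noetherian. Hence the ideal generated by all the $T_\lambda\Psi_\alpha$ is generated by those with $|\alpha|\le m'$, for some $m'$. Let $H$ be the sum of squares of these generators. If $H\equiv0$, analyticity and density give $T_\lambda=0$ near $\lambda_0$.

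Otherwise we use Hironaka's theorem in the form stated by Atiyah (1970). There is a proper analytic map $\Phi$ from an analytic manifold onto a neighborhood of $\lambda_0$ such that every point is the center of coordinates $t$ in which $H\circ\Phi$ is a monomial times a nonvanishing function.

Take a small coordinate box centered at a point of $\Phi^{-1}(\lambda_0)$. Since $H\ge0$, we have $H\circ\Phi\asymp t^{2\gamma}$ there. Ideal membership gives $|T_{\Phi(t)}\Psi_\alpha|\le C_\alpha|t^\gamma|$ near the center, for every $\alpha$. Thus
$$\partial_{t_i}^jT_{\Phi(t)}\Psi_\alpha=0\quad\text{on }\{t_i=0\},\qquad j<\gamma_i.$$
This holds near the center, and then throughout the box by analyticity. By density it holds with any Schwartz function $\Psi$ in place of $\Psi_\alpha$. Taylor's formula in each variable gives
$$|T_{\Phi(t)}\Psi|\le|t^\gamma|\sup|\partial_t^\gamma T_{\Phi}\Psi|\le\|\Psi\|\,(H\circ\Phi)^{1/2}.$$
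Finitely many boxes cover $\Phi^{-1}(\lambda_0)$. Their images cover a neighborhood of $\lambda_0$, because $\Phi$ is proper and onto. ∎

### B.3 Smooth tests control all finer scales

In this subsection every object is a sequence, $a\to0$ along it, and constants are uniform in the index. Functions are defined on a fixed neighborhood of the origin.

A smooth map is *bounded* if it and each of its derivatives are bounded. A function $\phi$ is *slow* if, for some $C$ and $\theta\in[0,1)$,
$$|\partial^\alpha\phi|\le C_\alpha a^{-C-\theta|\alpha|}\quad\text{for all }\alpha.$$
Slow functions are closed under products, differentiation, integration in one coordinate, and composition with bounded maps.

A *term* of dimension $k\le d$ is a distribution
$$\psi\longmapsto\int_Qf(u)\,(\partial^\alpha\psi)(F(u))\,du.$$
Here $\alpha$ is fixed, $Q\subset\mathbb R^k$ is a box shrinking to the origin, and $f$ is slow. The map $F$ is bounded, $F(0)\to0$, and $\nabla F(0)$ converges to an injective matrix. We call the range of that matrix the *limit plane*.

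A *probe* at exponent $\theta$ is a function $\Psi(\cdot/a^\theta)$, with $\Psi$ bounded and supported in a fixed compact set. A distribution $w$ is:

- *invisible* if, for all $\theta<1$ close enough to $1$, its pairing with every probe at exponent $\theta$ is negligible;
- *null* if there are $\theta<1$, an integer $M$, and a negligible $\tau$ such that $|\langle w,\psi\rangle|\le\tau\|\psi\|_{C^M}$ for all $\psi$ supported in $(-a^\theta,a^\theta)^d$.

Null distributions are invisible. Both properties are preserved by differentiation, multiplication by slow functions, and fixed linear changes of coordinates.

**Proposition 2.** *An invisible finite sum of terms is null along a subsequence.*

*Proof.* We use induction on $d$ and pass to subsequences finitely many times. For $d=0$, both properties say that a number is negligible.

*Step 1: projections.* A change of variables and integration by parts put the given sum in the form
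$$w=\sum_{i=1}^J\phi_i\mathbf 1_{P_i}+(\text{terms of dimension less than }d),\tag{4}$$
where $P_i=F_i(Q_i)$ and $\phi_i$ is slow. Let $\mathcal C$ be the set of finite sums of terms carried by the $P_i$, their facets, and the lower-dimensional pieces of $w$. It is closed under differentiation and multiplication by slow functions. In the form (4), these operations act on each $\phi_i$ as they act on a function.

Choose coordinates so that no axis lies in a limit plane of dimension less than $d$. Write $x=(x',y)$, where $y$ is any one coordinate, and let $\pi(x)=x'$. Then $\pi_\#$ maps $\mathcal C$ to sums of terms in $\mathbb R^{d-1}$. For lower-dimensional terms this holds because $\pi$ is injective on the limit plane. For the others, the divergence theorem gives
$$\int_P\phi(x)\psi(x')\,dx=\int_{\partial P}\Big(\int_0^y\phi(x',t)\,dt\Big)\psi(x')\,n_y\,dS,$$
which reduces the claim to the facets.

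*Step 2: removing a derivative or a factor.* Let $w\in\mathcal C$ be invisible. We claim that $w$ is null in each of two cases:

(a) $\partial_yw$ is null;

(b) $gw$ is null, where $g=y-h(x')$ and $h$ is bounded.

In case (b), suppose first that $|h(0)|\ge a^{\theta_0}$ along a subsequence, for some $\theta_0<1$. Then $|g|\ge a^{\theta_0}/2$ on a cube of size $a^{\theta_1}$ with $\theta_0<\theta_1<1$. Dividing test functions by $g$ proves the claim. We may therefore assume that $h(0)=O(a^{\theta'})$ for every $\theta'<1$.

Let $I=(-a^\theta,a^\theta)^d$ be the cube in the nullity hypothesis. Choose $\chi\in C_c^\infty(-1,1)$ with integral one and equal to one near zero. Define
$$\begin{aligned}
\text{(a)}\quad &S\psi(x')=\textstyle\int\psi(x',y)\,dy, &&\omega(y)=a^{-\theta}\chi(y/a^\theta),\\
\text{(b)}\quad &S\psi(x')=\psi(x',h(x')), &&\omega(y)=\chi(y/a^\theta).
\end{aligned}$$
Let $\psi$ be supported in $B(0,Ca^{\theta'})$, with $\theta<\theta'<1$. In case (a), $\psi-\omega S\psi$ has zero integral in $y$, so it equals $\partial_y\psi_1$. In case (b), it vanishes on $\{g=0\}$, so it equals $g\psi_1$.

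In both cases $\psi_1$ is supported in $I$ and $\|\psi_1\|_{C^M}\le a^{-C}\|\psi\|_{C^{M+1}}$. Hence, with $v=\pi_\#(\omega w)$ and a negligible $\tau$,
$$|\langle w,\psi\rangle-\langle v,S\psi\rangle|\le\tau\|\psi\|_{C^{M+1}}.\tag{5}$$

Every probe $\phi(x')$ at exponent $\theta'$ has the form $S\psi$. Take $\psi=a^{-\theta'}\phi(x')\chi(y/a^{\theta'})$ in case (a), and $\psi=\phi(x')\chi(y/(Ca^{\theta'}))$ with $C$ large in case (b). Thus (5) shows that $v$ is invisible. By Step 1 and the induction hypothesis, $v$ is null. A second use of (5) shows that $w$ is null.

*Step 3: no full-dimensional terms.* Suppose $J=0$. For each term, $\pi\circ F$ has a bounded left inverse near the origin. The term is therefore supported on a graph $y=h(x')$ with $h$ bounded, and $(y-h)^{|\alpha|+1}$ annihilates it. Consequently $g_1\cdots g_rw=0$ for finitely many factors of type (b). Every partial product applied to $w$ is an invisible member of $\mathcal C$. Step 2 removes the factors one at a time.

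*Step 4: induction on $J$.* Let $\theta$ be the exponent for which $\phi_1$ is slow. Fix $\theta_1\in(\theta,1)$ and put $\widetilde\phi(z)=\phi_1(a^{\theta_1}z)$. Its derivatives of order $j$ are $O(a^{-C+(\theta_1-\theta)j})$.

If every derivative of $\widetilde\phi$ at zero is negligible, Taylor's theorem shows that $\widetilde\phi$ is negligible on the unit cube. Then $\phi_1\mathbf 1_{P_1}$ is null, and subtracting it lowers $J$.

Otherwise some fixed derivative at zero has size at least $a^q$ along a subsequence. Choose $j_0$, larger than the order of that derivative, so that all derivatives of order at least $j_0$ are $O(a^q)$. Along a further subsequence, a fixed $\alpha$ attains
$$A=\max_{|\alpha|<j_0}|\partial^\alpha\widetilde\phi(0)|\ge a^q.$$
By Taylor's theorem, every derivative of $\widetilde\phi/A$ is bounded on the unit ball. Hence $|\partial^\alpha\widetilde\phi|\ge A/2$ on a ball of fixed radius $c$.

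Put $G=\partial^\alpha\phi_1$. Let $\chi_1$ be a rescaled cutoff supported in $B(0,ca^{\theta_1})$ and equal to one on the ball of half that radius. Then $\chi_1/G$ is slow, and
$$w'=(\chi_1/G)\,\partial^\alpha w$$
is an invisible member of $\mathcal C$ whose coefficient on $P_1$ is $\chi_1$.

The coefficient of $\partial_yw'$ on $P_1$ vanishes on $B(0,ca^{\theta_1}/2)$, so that term is null. By induction on $J$, $\partial_yw'$ is null. Step 2(a) shows that $w'$ is null. Multiplying by $G$ shows that $\partial^\alpha w$ is null. Applying Step 2(a) another $|\alpha|$ times shows that $w$ is null. ∎

### B.4 Proof of Proposition 1

Suppose the proposition fails for every $m$, and take a sequence of counterexamples with $m\to\infty$. Then $a\to0$. Translate so that $x=0$, and pass to a subsequence on which the dimensions of the pieces are fixed.

*Step 1: a level at which every piece is conical.* On each of the $2N$ pieces, choose a parameter point $u$ whose image is closest to zero. Consider $|F(u)|$ and the distances from the coordinates of $u$ to $\{0,1\}$. This gives at most $2N(d+1)$ numbers $t$. Along a subsequence, each $\log t/\log a$ converges in $[0,\infty]$.

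One of the intervals $(\theta_-,\theta_+)$ defining $\mathcal B$ contains none of these limits. Let $b=a^{\theta_b}$ be its level. Each number is either *near*, meaning at most $a^{\theta_+-o(1)}$, or *far*, meaning at least $a^{\theta_-+o(1)}$.

Fix $\theta_0\in(\theta_-,\theta_b)$. Discard the pieces for which $|F(u)|$ is far. On each remaining piece, move the near coordinates of $u$ to the adjacent endpoint, and take the result as the parameter origin. After reflections, retain only
$$Q=O\cap[-a^{\theta_0},a^{\theta_0}]^k,$$
where $O$ is a product of lines and half-lines $[0,\infty)$. We have $|F(0)|\le a^{\theta_+-o(1)}$. By the bi-Lipschitz bound, everything discarded lies outside $B(0,ca^{\theta_0})$. We may assume that $O$ is fixed and that $\nabla F(0)$ converges.

*Step 2: negligible moments.* With $z=X/b-\zeta$, put
$$P_\mu(v)=\int e^{v\cdot z-|z|^2/2}\,d\mu(X).$$
Then $D_\mu(b(\zeta+v),b)=b\zeta+b\nabla\log P_\mu(v)$. For $|v|\le1$, Lemma 1(i) gives $P_\mu(v)\gtrsim a^{\kappa+d}$, and each derivative of $P_\mu$ is bounded. Each derivative of $\log P_\mu$ is therefore polynomially bounded in $1/a$. The same holds for $\nu$.

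For fixed $\alpha$, forward differences on $V$ give
$$|\partial^\alpha\nabla(\log P_\mu-\log P_\nu)(0)|\lesssim a^{m^2-m|\alpha|-1}+a^{m-C_\alpha},$$
which is negligible because $m\to\infty$. Moments are polynomials in cumulants. Hence the signed measure
$$\overline w=P_\nu(0)\,\mu-P_\mu(0)\,\nu$$
has negligible pairing with every $\Psi_\alpha(\cdot/b-\zeta)$.

Let $w$ be its part on the retained boxes. It is a finite sum of terms. Gaussian decay shows that its pairings with these functions are negligible too.

*Step 3: an expansion in the scale.* Let $\rho\asymp a^\theta$ with $\theta\in[\theta_b,\theta_+)$, and let $\Psi$ lie in a bounded set of Schwartz functions. One piece contributes to $\langle w,\Psi(\cdot/\rho)\rangle$ the value of
$$\rho^k\int_{Q/\rho}f(tu)\,\Psi\Big(z+\int_0^1\nabla F(\tau tu)u\,d\tau\Big)du$$
at $(t,z)=(\rho,F(0)/\rho)$. This point has size $O(a^c)$ for some $c>0$.

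Expand the integrand in $(t,z)$ at zero. Along the segment of expansion, the argument of $\Psi$ has norm at least $c'|u|-1$, so the remainder is integrable. Extending the polynomial terms from $Q/\rho$ to $O$ has negligible cost. For every $r$, we obtain
$$\langle w,\Psi(\cdot/\rho)\rangle=\sum_{\rm pieces}\ \sum_{j+|\gamma|<r}\rho^{k+j}\Big(\frac{F(0)}\rho\Big)^\gamma E_{j\gamma}(\Psi)+O(a^{cr}).\tag{6}$$
Each $E_{j\gamma}(\Psi)$ is a finite sum of integrals $\int_Oc_\alpha(u)\,\partial^\alpha\Psi(\nabla F(0)u)\,du$. The polynomials $c_\alpha$ have bounded degrees and coefficients, and they do not depend on $\rho$ or $\Psi$.

*Step 4: smooth tests at level $b$.* For fixed $r$, the finite sum in (6) at $\rho=b$, applied to $\Psi(\cdot-\zeta)$, belongs to the family
$$T_\lambda\Psi=\sum_{i,\alpha}\int_{O_i}c_{i\alpha}(u)\,\partial^\alpha\Psi(A_iu-\zeta)\,du.$$
The parameter $\lambda$ consists of $\zeta$, the injective matrices $A_i$, and the polynomial coefficients. It stays in a compact set.

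This family satisfies the smoothness hypothesis of Lemma 3. Each $T_\lambda\Psi_\alpha$ is analytic, because the integrand keeps its Gaussian decay under small complex perturbations of $\lambda$. Lemma 3, Step 2, and (6) give $\langle w,\Psi(\cdot/b)\rangle=O(a^{cr})$. Since $r$ is arbitrary, this pairing is negligible.

*Step 5: smooth tests at smaller levels.* Fix $r$ and $\rho=a^\theta$ with $\theta\in(\theta_b,\theta_+)$. Use (6) to a much larger order $r'$. Its finite sum is a Laurent polynomial $\sum_lC_l\rho^l$ in the scale.

By Step 4, this polynomial is $O(a^{cr'})$ at each fixed multiple of $b$. Inverting a fixed Vandermonde matrix gives $C_lb^l=O(a^{cr'})$. The powers with $|l|\le r+d$ therefore contribute $O(a^{cr'-r-d})$ at $\rho$. The other powers come from monomials with $j+|\gamma|>r$ and contribute $O(a^{cr})$.

Choosing $r'$ large shows that $\langle w,\Psi(\cdot/\rho)\rangle=O(a^{cr})$ for every $r$. Thus $w$ is invisible with respect to the base scale $a^{\theta_+}$.

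*Step 6: the posteriors.* By Proposition 2, along a subsequence $w$ is null on a cube of size $a^\theta$ for some $\theta<1$. Increasing $\theta$, we may assume that $w=\overline w$ on this cube. Outside the cube of half that size, $e^{-|X|^2/2a^2}$ is negligible. Inserting a cutoff gives
$$\Big|\int\psi(X)\,e^{-|X|^2/2a^2}\,d\overline w(X)\Big|\le\tau\|\psi\|_{C^M}$$
with $\tau$ negligible and $M$ fixed.

The factors $P_\mu(0)$, $P_\nu(0)$ and both posterior normalizers are at least a fixed power of $a$. Comparison with $\psi=1$ therefore gives the same form of bound for $\int\psi\,d(\mu^x-\nu^x)$. Mollifying a Lipschitz function at scale $a^j$, with $j$ arbitrary, shows that $W_1(\mu^x,\nu^x)$ is negligible. The supports are bounded, so $W_2(\mu^x,\nu^x)$ is negligible as well. This contradicts $W_2(\mu^x,\nu^x)>a^p$. ∎

## C Sharp completion on manifolds with corners

### C.1 The upper bound

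Take $\mathcal B=\{a\ell^{4j}:1\le j\le2k+1\}$.

**Proposition 3.** *For each $\kappa$ there are a finite stencil $V$ and constants $C,a_0$ such that the following holds for $a\le a_0$ and $|\zeta|\le1$. If $\mu,\nu\in\mathcal M(k,s,\beta,L)$ satisfy $\mu_a(x),\nu_a(x)>a^\kappa$, and $M$ is the support of $\mu$, then*
$$W_2(\mu^x,\nu^x)\le\ell^C\Big(e(\mu,\nu)+a^{s+1}+a^\beta\,\mathbf 1\{\operatorname{dist}(x,\partial M)\le\max\mathcal B\}\Big).$$

*Proof.* Let $V_n$ be increasing finite sets whose union is dense in the unit ball. Suppose the bound fails with $V=V_n$, $C=n$, and some $a\le1/n$. Write $e=e(\mu,\nu)$. Lemma 1(i) gives $W_2(\mu^x,\nu^x)\lesssim a\ell$, so $e\lesssim a\ell^{1-n}$. Pass to a subsequence on which $\zeta\to\zeta_\infty$.

*Step 1: a common cone.* Center a chart for each law within $a\ell$ of $x$. The two charts have at most $2k$ constraints in total. Hence for some $b\in\mathcal B$, no value $h_i(0)$ lies in $(b\ell^{-2},b\ell^2)$.

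Rescale about $x$ by $b$. The constraints with $h_i(0)\ge b\ell^2$ are inactive within distance $c\ell^2$. The others vanish within $O(\ell^{-2})$ of the origin. After normalization and along a subsequence, each law converges to Lebesgue measure on a $k$-dimensional cone, and the rescaled denoisers converge locally uniformly.

Since $e/b\to0$, the limiting denoisers agree on a ball. Uniqueness of Laplace transforms shows that the two cones coincide. Write the common cone as $A(O)$, with $A$ injective and $O=[0,\infty)^c\times\mathbb R^{k-c}$. If $c>0$, then $\operatorname{dist}(x,\partial M)\le b$.

*Step 2: polynomial coordinates.* By the implicit function theorem, on $|u|\le\ell$ each rescaled law is proportional to the image of
$$(1+\phi(u))\prod_{i\le c}\mathbf 1\{u_i\ge h_i(u_{-i})\}\,du\quad\text{under}\quad u\mapsto Au+g(u).\tag{7}$$
Here $u_{-i}$ omits the $i$th coordinate, $g$ is orthogonal to the range of $A$, and $\phi(0)=0$. Before rescaling, these new functions $g,h,\phi$ have bounded $C^{s+1},C^\beta,C^s$ norms.

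Replace them by their Taylor polynomials, of degrees $\lceil s\rceil$, $\lceil\beta\rceil-1$, and $\lceil s\rceil-1$. On $|u|\le\ell$, the errors in $g,\phi,h,\nabla h$ are at most
$$\tau=\ell^C\big(b^s+b^{\beta-1}\mathbf 1\{c>0\}\big).$$
The two coefficient vectors $\lambda,\lambda'$ tend to zero.

Let $\nu_\lambda$ be the signed measure (7) with polynomial data on all of $\mathbb R^k$, and put
$$\Delta_\lambda(v)=\nabla\log\int e^{v\cdot z-|z|^2/2}\,d\nu_\lambda(z),\qquad|v|\le2.$$
The region $|u|>\ell$ contributes negligibly. The two rescaled denoisers therefore equal $\Delta_\lambda$ and $\Delta_{\lambda'}$ up to $O(\tau)$.

*Step 3: linear stability.* For Gaussian test functions $\Psi$ of this kind, $\lambda\mapsto\int\Psi\,d\nu_\lambda$ is strictly differentiable at zero, uniformly in $v$. On bounded $u$-sets this follows by straightening the constraints. The part with $|u|>T$ has a Lipschitz constant in $\lambda$ that tends to zero as $T\to\infty$. Indeed, $|Au+g|\ge|Au|$, and each constraint is a graph over a coordinate hyperplane.

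The derivative in the direction $(g,h,\phi)$ is
$$\int_O\big(\phi(u)\Psi(Au)+g(u)\cdot\nabla\Psi(Au)\big)du-\sum_{i\le c}\int_{O\cap\{u_i=0\}}h_i\,\Psi(Au)\,du_{-i}.\tag{8}$$

Suppose that the corresponding derivative of $\Delta_\lambda$ vanishes on $\zeta_\infty+\bigcup_nV_n$. By continuity and Laplace uniqueness, the distribution (8) is a constant multiple of $\nu_0$. Tests vanishing on the range of $A$ give $g=0$. Tests supported away from the facets show that $\phi$ is constant, hence zero. The facet terms then give $h_i=0$.

The parameter space is finite-dimensional, so the derivative is already injective on a finite subset of the stencil points. Strict differentiability gives, for large $n$,
$$|\lambda-\lambda'|\lesssim e/b+\tau=:\tau'.$$

*Step 4: transport.* Straighten each law by $t_i=u_i-h_i(u_{-i})$ for $i\le c$ and $t_i=u_i$ otherwise. Near the origin, the laws become images of densities $j,j'$ on the convex set $O\cap B(0,1)$, under uniformly Lipschitz maps $S,S'$. We have $j,j'\to1$ and $|j-j'|+|S-S'|\lesssim\tau'$.

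Up to negligible mass, the posteriors have densities proportional to $je^{-\Lambda|S|^2/2}$ and $j'e^{-\Lambda|S'|^2/2}$, where $\Lambda=b^2/a^2\le\ell^C$. Since $\Lambda\tau'\to0$, their ratio is $1+O(\Lambda\tau')$.

The map $S$ is within a positive power of $b$ of an affine map whose linear part tends to $A$. The first density is therefore within a bounded factor of a strongly log-concave density on a convex set, and it has a bounded Poincaré constant. By (3), the two laws of $t$ are at $W_2$ distance $O(\Lambda\tau')$.

Applying $S,S'$ and undoing the scaling gives $W_2(\mu^x,\nu^x)\lesssim b\Lambda\tau'$. This is the asserted bound with a fixed exponent $C$, a contradiction. ∎

*Pro of Theorem 3(i).* Take $\kappa=2s+2$. The event in the indicator has probability $O(a\ell^C)$. Square Proposition 3, average, and apply Lemma 1. ∎

### C.2 The lower bound

Fix $\gamma>0$ with $(1+\gamma)p_*<p$, and put $\omega=a^{-1-\gamma}$. Start from the uniform law on $[-1,1]^k\times\{0\}$. Let $\chi$ denote a nonzero smooth bump supported near the origin and even in $u_1$. We define two pairs $\mu^\pm$.

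*Density pair.* Multiply the density by $1\pm\omega^{-s}\chi(u)\sin(\omega u_1)$. Testing against $\chi(u)\sin(\omega u_1)$, which is $O(\omega)$-Lipschitz, gives $W_2(\mu^+,\mu^-)\gtrsim\omega^{-s-1}$.

*Boundary pair.* Write $u=(u',u_k)$ and move one face to
$$u_k=-1\pm\omega^{-\beta}\chi(u')\sin(\omega u_1).$$
The volume is unchanged. Test against $\chi(u')\sin(\omega u_1)\chi_0(\omega(u_k+1))$, where $\chi_0$ is a cutoff equal to one near zero. The two integrals differ by $\asymp\omega^{-\beta}$. The test is $O(\omega)$-Lipschitz, and its support has mass $O(1/\omega)$ under both laws. Cauchy–Schwarz under an optimal coupling gives $W_2(\mu^+,\mu^-)\gtrsim\omega^{-\beta-1/2}$.

Both pairs lie in the class for a fixed large $L$. Choose the pair with exponent $p_*$.

For either pair, $(\mu^+_{a/2}-\mu^-_{a/2})(y)$ is an integral $\int H(u,\omega u_1)\,du$, taken over $u$ or $u'$. The function $H$ is compactly supported in its first argument, and periodic and odd in its second. Its $j$th derivative in $u_1$ is $O(a^{-d-j})$.

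Integrating by parts $j$ times with mean-zero periodic primitives bounds the integral by $C_ja^{-d}(a\omega)^{-j}$. Together with the Gaussian tails, this shows that $\operatorname{TV}(\mu^+_{a/2},\mu^-_{a/2})$ is negligible. By Lemma 2, $\widetilde D=D_{\mu^+}$ has $\delta\le a^q$ for both laws.

With this $\widetilde D$, the two zero-floor outputs of any rule are negligibly far apart in total variation. Project them onto a fixed ball containing both supports. This does not increase their errors, and it makes their mutual $W_2$ distance negligible. One of the errors is therefore at least $c\omega^{-p_*}\ge a^p$. ∎

## D The half-line profile and the linear barrier

*Proof of Theorem 1.* The first coordinate of (2) is autonomous for a product law, so we may take $d=1$. Let $\varphi,\Phi$ be the standard normal density and distribution function. Put $\overline\Phi=1-\Phi$ and $r=\varphi/\Phi$.

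*Step 1: the required profile.* The maps $t_a(\xi)=T_a(a\xi)/a$ converge locally uniformly to a real analytic map $t$. It is the rule (2) with $a=1$ and the half-line velocity $-r(y/\rho)$. In particular, $t(\xi)-\xi\to0$ as $\xi\to+\infty$.

The denoiser of a uniform interval is $1$-Lipschitz, and its velocity is uniformly bounded on the interval. Hence
$$|t_a(\xi)-\xi|\lesssim1+\operatorname{dist}(\xi,[0,1/a]).$$
Let $\psi$ be Lipschitz with compact support. If $\psi(t_a(\xi))\ne0$, then either $\xi\le C$ or $\xi\ge(1+c)/a$, and the second region has negligible mass. Dominated convergence gives
$$a^{-1}\mathbb E\,\psi(T_a(x)/a)\longrightarrow\int\psi(t(\xi))\Phi(\xi)\,d\xi.$$

Suppose that the $W_2$ error $W$ is $o(a^{3/2})$ along a sequence. Couple $T_a(x)$ optimally with $X\sim\mu$, and distinguish the cases $X\le Ca$ and $X>Ca$. This gives
$$\mathbb E|\psi(T_a(x)/a)-\psi(X/a)|\lesssim Wa^{-1/2}+W^2a^{-2}=o(a).$$
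Thus $t$ maps $\Phi(\xi)\,d\xi$ to Lebesgue measure on $(0,\infty)$. A critical point of $t$ would produce an unbounded density, so $t$ is increasing. It follows that
$$t(\xi)=\int_{-\infty}^\xi\Phi=\xi+\varphi(\xi)\big(1-\xi m(\xi)\big),\qquad m(\xi)=\frac{\overline\Phi(\xi)}{\varphi(\xi)}=\int_0^\infty e^{-\xi u-u^2/2}du.\tag{9}$$

*Step 2: no linear rule has this profile.* Give the factors $\varphi(\xi/\rho_j)$ and $\overline\Phi(\xi/\rho_j)$ the weight $\rho_j^{-2}$. We use the identities
$$r=\varphi\sum_{n\ge0}\overline\Phi^{\,n},\qquad r'=-r(\xi+r),$$
and expand the stages successively about $\xi$. As $\xi\to+\infty$, this writes $t(\xi)-\xi$, up to $O(e^{-\xi^2})$, as a finite sum of monomials in $\xi$ and these factors. Each monomial contains at least one factor $\varphi$.

A monomial of total weight $\lambda$ is therefore a constant times
$$e^{-\lambda\xi^2/2}\,\xi^n\prod_im(\xi/\rho_{j_i}),\qquad\sum_i\rho_{j_i}^{-2}<\lambda.$$
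Subtracting (9) and grouping by weight gives a finite sum
$$\sum_\lambda e^{-\lambda\xi^2/2}E_\lambda(\xi)=O(e^{-\xi^2}).$$
Each $E_\lambda$ is entire and polynomially bounded on $\operatorname{Re}\xi\ge0$.

The function $E_1$ is not identically zero. As $\xi\to-\infty$, its term $\xi m(\xi)$ grows at least like $e^{\xi^2/2}$, while its other terms are $O(e^{(1-c)\xi^2/2})$.

Let $\lambda\le1$ be the least weight with $E_\lambda\not\equiv0$. Then $E_\lambda(\xi)=O(e^{-c\xi^2})$ on the positive axis. For a fixed large $n$ and any $T>0$, consider $e^{T\xi}(1+\xi)^{-n}E_\lambda(\xi)$. The Phragmén–Lindelöf principle, applied to the two quadrants and then to the half-plane, bounds it by its supremum on the imaginary axis. That bound does not depend on $T$. Letting $T\to\infty$ gives $E_\lambda\equiv0$, a contradiction. ∎

## E The empirical denoiser

*Proof of Corollary 2.* Let $X_1,\dots,X_n$ be the samples, and put $\overline q=\int\mu^x\,\widehat\mu_a(dx)$. Gaussian convolution contracts $W_2$, so it suffices to bound $W_2(q_0,\overline q)$ and $W_2(\overline q,\mu)$.

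*The fitted posterior.* By exchangeability we may take $x=X_1+aZ$, whose unconditional law is $\mu_a$. Outside an event of negligible probability, each query $y$ at level $b$ is within $3b$ of $X_1$. It is independent of $X_2,\dots,X_n$. With $w_i=e^{-|y-X_i|^2/2b^2}$,
$$D_{\widehat\mu}(y,b)-D_\mu(y,b)=\frac{\sum_iw_i\,(X_i-D_\mu(y,b))}{\sum_iw_i}.$$

The volume bounds on balls show that the denominator exceeds $cnb^k$, except with probability $e^{-cnb^k}$. The numerator terms with $i\ge2$ are conditionally centered and have total variance $O(nb^{k+2})$. The first term is $O(b)$. Since both denoisers are bounded,
$$\mathbb E\,\mathcal E^2\lesssim a^{2-k}/n=a^{2s+2}.$$
Proposition 3 and the coupling in Lemma 1 give $\mathbb EW_2^2(q_0,\overline q)\le\ell^Ca^{2s+2}$.

*The input law.* Let $\varphi_a$ be the density of $\mathcal N(0,a^2I)$. The law $\overline q$ has $\mu$-density $n^{-1}\sum_iG(X_i,\cdot)$, where
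$$G(z,z')=\int\frac{\varphi_a(x-z)\varphi_a(x-z')}{\mu_a(x)}\,dx.$$
This kernel is symmetric and integrates to one against $\mu$. For $z\in M$,
$$G(z,z)\le\frac{\mathbb Ee^{|Z|+1/2}}{\mu(B(z,a))}\lesssim a^{-k},$$
and Cauchy–Schwarz extends the bound to $G(z,z')$. Interpolation gives $\|G(z,\cdot)\|_{L^{2k/(k+2)}(\mu)}\lesssim a^{1-k/2}$. By (1) and Hölder's inequality,
$$\|G(z,\cdot)\mu-\mu\|_{\dot H^{-1}(\mu)}\lesssim a^{1-k/2}.$$

Thus $\overline q-\mu$ is an average of $n$ independent centered elements of a Hilbert space with this norm bound. Inequality (3) gives $\mathbb EW_2^2(\overline q,\mu)\lesssim a^{2-k}/n=a^{2s+2}$, which completes the proof. ∎
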